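# LIMITS ON REACHING GOALS WITHOUT A FULL CLOCK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Goal-conditioned supervised learning trains an agent to occupy its goal at the last step $T$ of an episode. Its guarantee is proved for policies that read the remaining horizon, whereas its implementation drops this input. We study how much of the input can be dropped, for policies that see only which of $m$ intervals contains the current time. We construct two families of environments in which a policy with a full clock succeeds surely. In the first, which is deterministic, $\epsilon\log T/\log\log T$ intervals give success at most $\exp(-T^{1-\epsilon-o(1)})$. In the second, which is stochastic, even $T^{1-\epsilon}$ intervals or memory states give superpolynomially small success. We then prove that the loss stops at quasi-polynomial. In every finite environment with optimal success $J^*>0$, some policy with $O(\log^6N)$ intervals achieves $J^*\exp(-O(\log^{23}N))$, where $N=T+2+\log(1/J^*)$. This existence result does not depend on the number of states or actions.

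## 1 INTRODUCTION

An agent that must be somewhere at a fixed time should in general know what time it is. Practical agents often do not. Goal-conditioned supervised learning (GCSL; Ghosh et al., 2019) is a clear example. Its objective is the probability of being at the goal at step $T$. Lemma B.1 of that paper shows that, with deterministic dynamics, reachable goals and exploratory data, an accurately fitted time-varying policy is nearly perfect. The main experiments, however, use a network with no horizon input. The authors suggest that this works because the best actions in their tasks vary little with the horizon.

This raises a question that precedes any choice of loss or data. How far can a guarantee of this kind be extended toward policies that know less about the time?

The difficulty is that timing errors may cancel. An agent that guesses the time is wrong at many decisions, but it still succeeds if its early and late errors sum to zero. A lower bound must prevent all such cancellations while fitting into $T$ steps. An upper bound must find them in an arbitrary environment, where each error also changes which decisions come next.

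We prove bounds of both kinds. Among finite environments where a time-varying policy succeeds surely, let $V(T,m)$ be the worst-case success of the best policy whose clock has $m$ intervals. For fixed $\epsilon\in(0,1)$, large $T$ and an absolute constant $C$, we obtain the following.

| Number of intervals | Worst-case success |
|---|---|
| $m\le\epsilon\log T/\log\log T$ | $V\le\exp(-T^{1-\epsilon-o(1)})$ |
| $C\log^6T\le m\le T^{1-\epsilon}$ | $\exp(-C\log^{23}T)\le V\le\exp\left(-\frac{\epsilon^3\log^2T}{130\log\log T}\right)$ |
| $m=T$ | $V=1$ |

Measured in bits, an interval clock of size $\Theta(\log\log T)$ is necessary and sufficient for inverse quasi-polynomial worst-case success. Inverse polynomial success requires $(1-o(1))\log_2T$ bits, which is essentially the whole clock.

## 2 RELATED WORK

Later analyses of GCSL concern the learning rule. Eysenbach et al. (2022) show that relabeling can make a policy worse. Brandfonbrener et al. (2022) and Štrupl et al. (2025) give guarantees near deterministic dynamics. Our lower bounds concern the policy class, so they apply to every learning rule and any amount of data.

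Pardo et al. (2018) give examples in which agents unaware of a time limit are suboptimal. Reveron-Fonseca (2026) finds, on one benchmark, that recurrent memory serves mostly as a clock. The closest general comparisons are for cumulative rewards. Li et al. (2021) show that stationary policies retain an $\exp(-O(|\mathcal S|\log|\mathcal S|))$ fraction of the best expected visit count. Zhang et al. (2022) improve the factor for visits to the starting state. These results do not cover a reward paid at one specified step. Doyen et al. (2014) study the memory needed to concentrate all, or nearly all, probability on a target at some step. We know of no earlier subexponential bound for our objective that is independent of the number of states.

We borrow several ideas. A single corridor in Theorem 4.1 is the automaton of Hyde & Kjos-Hanssen (2015). The nested slopes in Theorem 4.2 are inspired by the binary-search adversary for halfspaces (Maass & Turán, 1994). Theorem 4.3 uses the variational view of control (Levine, 2018), and a conditioning argument in the spirit of correlation rounding (Barak et al., 2011; Raghavendra & Tan, 2012).

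## 3 PRELIMINARIES

**Goal Reaching** An environment has finite state and action sets, a time-invariant kernel $\mathcal T$, an initial distribution, a horizon $T$ and a goal distribution. The success of a policy is
$$J(\pi)=\mathbb E_g\left[\Pr\nolimits_{\pi}(s_T=g)\right].$$
We write $J^*$ for its maximum over time-varying goal-conditioned policies. Logarithms are natural unless marked otherwise.

**Partial Clocks** An *$m$-piece policy* partitions $\{0,\dots,T-1\}$ into at most $m$ intervals of its choice. It draws its action from $\pi(\cdot\mid s,g,i)$, where $i$ indexes the current interval. The time-invariant policies implemented in GCSL are the case $m=1$.

An *$m$-summary policy* is more general. Its index $i\in[m]$ may be any randomized function of the time, the goal and the entire history. This includes every encoding of the horizon with $m$ values and every recurrent policy with $m$ memory states.

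## 4 REACHING GOALS WITH A PARTIAL CLOCK

### 4.1 LOWER BOUNDS

We begin with deterministic dynamics and a reachable goal, the setting of the GCSL guarantee (proof in Appendix A).

**Theorem 4.1.** *Let $P$ be the product of the first $m$ primes, and let $T\ge2mP$. There is a deterministic environment with two actions, one goal and $J^*=1$ in which every $m$-piece policy satisfies*
$$J(\pi)\le4\cdot2^{-T/(mP)}.$$

For $m=1$ this is exponentially small in $T$. Since $\log P=(1+o(1))m\log m$, the theorem also gives the first row of the table. With random transitions, a much richer clock still fails (proof in Appendix B).

**Theorem 4.2.** *Fix $\epsilon\in(0,1)$. For all sufficiently large $T$, there is a finite stochastic environment with at most $T$ actions, one goal and $J^*=1$ in which every $m$-summary policy with $m\le T^{1-\epsilon}$ satisfies*
$$J(\pi)\le T^{-\epsilon^3\log T/(130\log\log T)}.$$

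This environment, which has quasi-polynomially many states, repeatedly imposes a random delay and asks the agent to compensate for it. Each delay carries nearly $\log_2T$ bits. The only test is the final arrival time, which itself carries about $\log_2T$ bits. By adapting the delays to the agent's earlier answers, we make this single test verify every round.

### 4.2 A GUARANTEE FOR EVERY FINITE ENVIRONMENT

Could another construction be exponentially hard for clocks with many intervals? Our main result rules this out (proof in Appendix C).

**Theorem 4.3.** *There is an absolute constant $C$ with the following property. In any finite environment with $J^*>0$, put $N=T+2+\log(1/J^*)$. Then some policy with at most $C\log^6N$ pieces satisfies*
$$J(\pi)\ge J^*\exp(-C\log^{23}N).$$

The proof charges a time-aware agent a price $\lambda$ for deviating from a policy with few pieces. It then doubles $\lambda$ repeatedly, from about $1/T$ to $1$. Each doubling is cheap if the optimal agent deviates little.

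Suppose instead that it deviates a lot. Then many of its trajectories visit the same states at different times and act differently there. We splice these trajectories so that the time shifts cancel. Optimality forces the action distributions along a splice to be nearly unchanged by the shift. The available shifts are so evenly spread that the supposedly different action distributions must nearly agree, which is a contradiction.

## 5 DISCUSSION AND FUTURE WORK

For the last-step objective, the horizon input cannot be removed from a general guarantee. Even compressing it to a fixed fraction of its bits costs a superpolynomial factor in the worst case. On the other hand, a very coarse clock already limits the loss to a quasi-polynomial factor in $N$.

These results have limits. The exponents $2$ and $23$ in the middle row of the table do not match, and Theorem 4.3 is informative only asymptotically. It shows that a policy exists, not that GCSL or any efficient algorithm finds it. Our examples do not contradict the good empirical performance of time-invariant policies. We also leave open whether a constant number of recurrent memory states can replace the intervals in Theorem 4.3.

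## A PROOF OF THEOREM 4.1

Let $p_1,\dots,p_m$ be the first $m$ primes. Corridor $j$ has junctions $v_{j,0},\dots,v_{j,L}$. At a junction, the actions *forward* and *back* lead to the adjacent junctions along forced paths of $P$ steps, with two exceptions.

- At $v_{j,L}$, forward follows a loop of $P/p_j$ steps back to $v_{j,L}$.
- At $v_{j,0}$, back leads in $P$ steps to $v_{j+1,0}$, or to the goal if $j=m$.

The goal leads to an absorbing failure state. Take the largest $L\ge0$ for which
$$T_0=m(2L+1)P+\sum_jP/p_j\le T.$$
Maximality gives $T<m(2L+4)P$. The start leads to $v_{1,0}$ in $T-T_0$ forced steps.

A successful trajectory spends exactly $T_0$ steps in the corridors. Reducing its length modulo $p_j$ shows that the number of times it takes loop $j$ is $1$ modulo $p_j$. It therefore takes every loop. This already requires $T_0$ steps, so in each corridor it goes straight out, loops once and comes straight back. That route succeeds, so $J^*=1$.

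An $m$-piece policy switches at most $m-1$ times. Some corridor's decisions therefore all lie in one piece. Each of its $L+1$ junctions must be left once by each action, which has probability at most $1/4$ per junction. Hence $J(\pi)\le4^{-(L+1)}\le4\cdot2^{-T/(mP)}$. ∎

## B PROOF OF THEOREM 4.2

**Construction** Set
$$D=\lceil(\log T)^{8/\epsilon}\rceil,\qquad k=\left\lfloor\frac{\epsilon\log T}{8\log D}\right\rfloor,\qquad r=\left\lfloor\frac{(1-\epsilon/4)\log T}{\log(kD)}\right\rfloor,$$
and let $B=rkD^{k+1}+1$ and $\Phi=B(kD)^r$. We have $B\le T^{\epsilon/8+o(1)}$ and $k\le D^{\epsilon/8}$. For large $T$ it follows that
$$k(\Phi+2)\le T,\qquad T^{1-\epsilon/2}\le D^r\le T.$$

There are $k$ rounds. In round $n$, the environment draws $X_n$ uniformly from $\{0,\dots,D-1\}^r$, and the agent chooses an action $Y_n$ from the same set. Using the earlier actions, define
$$u_{n,i}=\sum_{n'<n}Y_{n',i}D^{k-n'},\qquad c_{n,i}(x)=\sum_{v=1}^{x}\left(u_{n,i}+vD^{k-n}\right),$$
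$$\phi_n(X)=\sum_{i=1}^r\left[B(kD)^{i-1}X_i+c_{n,i}(X_i)\right].$$
Then $0\le c_{n,i}\le D^{k+1}$ and $0\le\phi_n\le\Phi$.

Each round has an entry state and a decision state, both of which record only $(Y_1,\dots,Y_{n-1})$. The transition from the entry state draws $X_n$, and a forced path reaches the decision state after $1+\phi_n(X_n)$ steps in total. Action $Y_n$ then leads in $1+\Phi-\phi_n(Y_n)$ forced steps to the next entry state, or to the goal after round $k$. The goal leads to an absorbing failure state. Prepend $T-k(\Phi+2)$ forced steps. The agent succeeds exactly when
$$\sum_{n=1}^k\left[\phi_n(X_n)-\phi_n(Y_n)\right]=0.\tag{1}$$

A time-varying policy that has answered correctly so far can read $\phi_n(X_n)$ from its clock. The base-$kD$ digits of $\lfloor\phi_n(X_n)/B\rfloor$ are $X_n$, so it can play $Y_n=X_n$. Thus $J^*=1$.

**Errors cannot cancel** Write the left side of (1) as $B\sum_i(kD)^{i-1}\Delta_i+\Theta$, where
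$$\Delta_i=\sum_n(X_{n,i}-Y_{n,i}),\qquad\Theta=\sum_{n,i}\left[c_{n,i}(X_{n,i})-c_{n,i}(Y_{n,i})\right].$$
Since $|\Theta|<B$ and $|\Delta_i|<kD$, equation (1) forces $\Theta=0$ and every $\Delta_i=0$.

Let $w_i=\frac12+\sum_nY_{n,i}D^{k-n}$. For every $n$,
$$u_{n,i}+Y_{n,i}D^{k-n}<w_i<u_{n,i}+(Y_{n,i}+1)D^{k-n}.$$
So $x\mapsto c_{n,i}(x)-w_ix$ has its unique minimum at $Y_{n,i}$. Consequently $\Theta-\sum_iw_i\Delta_i>0$ unless $X_n=Y_n$ for all $n$. Success therefore requires every answer to be correct.

**Guessing** Condition on the earlier rounds. This fixes the decision state $s$ and leaves $X_n$ uniform. However the summary is computed,
$$\Pr(Y_n=X_n)\le D^{-r}\sum_x\sum_{i=1}^m\pi(x\mid s,g,i)=mD^{-r}\le T^{-\epsilon/2}.$$
Hence $J(\pi)\le T^{-\epsilon k/2}$. The theorem follows from $k=(1+o(1))\epsilon^2\log T/(64\log\log T)$. ∎

## C PROOF OF THEOREM 4.3

Goals whose optimal success is at least $J^*/2$ contribute at least half of $J^*$. Fix one such goal $g$, with optimal success $e^{-L}$. By prepending one step we may assume a fixed start state. By increasing $N$ by an absolute constant we may assume that $N$ is large and $N\ge\max(T+2,L)$. Put $\ell=\log N$.

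For a sufficiently small absolute constant $c$, set
$$M=\lceil\ell^2/c^6\rceil,\qquad\eta=c^2/M^3,\qquad n=\lceil48M\ell^2/\eta^2\rceil,\qquad\Lambda=\ell^{17}.$$
Constants hidden in $O(c)$ do not depend on $c$. Other hidden constants may.

Write $H(p,q)=1-\sum_a\sqrt{p(a)q(a)}$ for the squared Hellinger distance. It is convex, lies in $[0,1]$, and satisfies $H\le\mathrm{KL}/2$ and $H(p,r)\le2H(p,q)+2H(q,r)$. We also use the following inequality (Yang & Barron, 1998):
$$p\le Vq\quad\Longrightarrow\quad\mathrm{KL}(p\|q)\le2(2+\log V)H(p,q).\tag{2}$$

### C.1 PRICING THE CLOCK

Augment the environment with a counter in $[m]$ that starts at $1$. Each action also chooses the next counter value, which may not decrease. From now on, $s$ and $a$ denote augmented states and actions. For a stationary policy $\pi$ and $\lambda\in(0,1]$, let $W(s,T)$ be the indicator of being at $g$, and set
$$U(s,t,a)=\sum_{s'}\mathcal T(s'|s,a)W(s',t+1),\qquad W(s,t)=\Big(\sum_a\pi_s(a)U(s,t,a)^{1/\lambda}\Big)^{\lambda}.$$
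At $\lambda=1$, $W(s_0,0)$ is the success probability of $\pi$. It is always at most $e^{-L}$. Define
$$F_m(\lambda)=-\log\max_\pi W(s_0,0),\qquad G(\lambda)=\min_{m\ge1}\left[F_m(\lambda)+\Lambda m\right].$$
A deterministic optimal time-varying policy uses at most $T$ actions at each state. Taking $\pi$ uniform over them gives
$$F_1(\lambda)\le L+\lambda T\log T.\tag{3}$$

For a law $Q$ on successful trajectories, define
$$\mathcal C_\lambda(Q,\pi)=\mathbb E_Q\sum_{t<T}\left[\lambda\log\frac{Q(a_t\mid\text{history})}{\pi_{s_t}(a_t)}+\log\frac{Q(s_{t+1}\mid\text{history},a_t)}{\mathcal T(s_{t+1}|s_t,a_t)}\right].$$
Applying the Gibbs variational inequality at each action and each transition gives
$$\mathcal C_\lambda(Q,\pi)\ge F_m(\lambda).\tag{4}$$

Until Appendix C.6, fix $\lambda\le1/2$ and a pair $(m,\pi)$ attaining $G(\lambda)$. Write $F=F_m(\lambda)$, so that $F\le F_1(\lambda)\le N^2$. Put
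$$p_{s,t}(a)=\pi_s(a)\left(U(s,t,a)/W(s,t)\right)^{1/\lambda},\qquad\iota(s,t)=H(p_{s,t},\pi_s),$$
with $p_{s,t}=\pi_s$ when $W(s,t)=0$. Let $P$ be the trajectory law with actions $p_{s,t}$ and transitions $\mathcal T(s'|s,a)W(s',t+1)/U(s,t,a)$. All its trajectories succeed. Along each one, the sum in $\mathcal C_\lambda(P,\pi)$ telescopes to $F$. By the chain rule,
$$\mathcal C_\lambda(Q,\pi)\le F+\mathrm{KL}(Q\|P).\tag{5}$$

Finally, set
$$K=6(M+1)\ell+M,\qquad A=8nM\ell+2(m+M+1)\ell+\Lambda M,\qquad k=9(A+K)/\lambda.$$
Appendices C.2–C.5 prove that the optimal agent deviates little from $\pi$.

**Proposition C.1.** $P\left(\sum_{t<T}\iota(s_t,t)\ge M(k+1)\right)\le2/N$.

### C.2 SPLICING TRAJECTORIES

For an integer shift $b$, let $R_t(b)=W(s_t,t+b)/W(s_t,t)$, where times stay in $[0,T]$. On the support of $\pi_s$ we have $U(s,r,a)=W(s,r)(p_{s,r}(a)/\pi_s(a))^\lambda$. Summing over actions with $p_{s,t}(a)>0$,
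$$\mathbb E_P[R_{t+1}(b)\mid s_t=s]\le\sum_ap_{s,t}(a)\frac{U(s,t+b,a)}{U(s,t,a)}=R_t(b)\sum_ap_{s,t}(a)^{1-\lambda}p_{s,t+b}(a)^\lambda.$$
Since $2\lambda\le1$, Jensen's inequality bounds the last sum by $\exp(-2\lambda H(p_{s,t},p_{s,t+b}))$. The same calculation with numerator $1$, and $\pi_s$ in place of $p_{s,t+b}$, shows that $1/W(s_t,t)$ is a supermartingale.

Call a trajectory in the support of $P$ *typical* if $W(s_t,t)\ge e^{-F}N^{-6}$ for all $t$, and if for all admissible $u\le v$ and $b$,
$$R_v(b)\exp\Big(2\lambda\sum_{u\le t<v}H(p_{s_t,t},p_{s_t,t+b})\Big)\le N^6R_u(b).\tag{6}$$
By Markov's inequality and a union bound over at most $2N^3$ conditions, a trajectory is typical with probability at least $1-1/N$. Give each point of a typical trajectory the label
$$z(s,t)=\left(t,\lfloor\log W(s,t)\rfloor\right)\in[0,N]\times[-2N^2,0].$$

A *splice* is a concatenation of segments of typical trajectories, the first starting at time $0$ and the last ending at time $T$. At each junction, one segment ends at some $(s,t)$ and the next begins at some $(s,t')$ with the same state. The *jump* there is $z(s,t')-z(s,t)$. A splice is *balanced* if its jumps sum to zero. The *shift* of a segment is minus the sum of the first coordinates of the preceding jumps.

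**Lemma C.2.** *In a balanced splice with at most $M$ junctions, a segment on $[u,v]$ with shift $b$ satisfies $0\le u+b\le v+b\le T$ and*
$$\sum_{u\le t<v}H(p_{s_t,t},p_{s_t,t+b})\le K/(2\lambda).$$

*Proof.* The quantity $t+b$ counts the steps elapsed along the splice, whose total length is $T$. Follow $R_t(b)$ along the splice, using each segment's own shift. It starts and ends at $1$. At a junction it is multiplied by $W(s,t)/W(s,t')$, and by balance these factors have product at most $e^M$. Multiply (6) over all segments and take logarithms. ∎

### C.3 A REGULAR FAMILY OF TRAJECTORIES

Suppose that Proposition C.1 fails. Then $M\le T$, and with probability at least $1/N$ a trajectory is typical and has total $\iota$ at least $M(k+1)$. Cut each such trajectory greedily into consecutive time blocks $I_1,\dots,I_M$, each with $\iota$-sum in $[k,k+1]$, and a remainder $I_{M+1}$.

There are at most $N^M$ choices of blocks and at most $N^m$ sequences of counter values. Some family $\Gamma$ of these trajectories therefore shares both, and has $P(\Gamma)\ge N^{-(m+M+1)}$.

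For a law $Q$ on $\Gamma$, let $Q_{s,t}$ be its conditional law given $s_t=s$. Define
$$x(s,t)=Q(s_t=s),\qquad X_j(s)=\sum_{t\in I_j}x(s,t),\qquad k_j=\sum_{s,\,t\in I_j}x(s,t)\iota(s,t).$$
For $j\le M$ we have $k_j\in[k,k+1]$. For such $j$ and $t,t'\in I_j$, put
$$\mu_j(s,t,t')=\frac{x(s,t)x(s,t')}{X_j(s)},\qquad\kappa_j(s,t,t')=\mu_j(s,t,t')\frac{\iota(s,t)+\iota(s,t')}{2k_j}.$$
Then $\kappa_j$ is a probability distribution that is symmetric in $t,t'$.

A *tag* is a randomized function of the trajectory with at most $N^{4M}$ values. We can choose $Q$ so that no tag distinguishes the two times.

**Lemma C.3.** *There is a law $Q$ on $\Gamma$ with $\mathrm{KL}(Q\|P)\le8nM\ell+(m+M+1)\ell$ such that, for every $j\le M$ and every tag $Y$,*
$$\mathbb E_{\kappa_j}\mathrm{TV}\left(Q_{s,t}(Y\in\cdot),\,Q_{s,t'}(Y\in\cdot)\right)\le\eta.\tag{7}$$

*Proof.* Draw a trajectory from $Q^0=P(\cdot\mid\Gamma)$, and let $Q^r$ be its conditional law given tags $Y_1,\dots,Y_r$. Choose $Y_{r+1}$, with fresh randomness, to maximize the left side of (7) for $Q^r$ over all tags and all $j$. Call the maximum $e_r$.

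Fix $j$. Under a reference law $\mathbb P$, also draw $t$ uniformly from $I_j$, independently, and put $s=s_t$. Let $\mathbb P'$ be $\mathbb P$ reweighted in proportion to $\iota(s,t)$. Its density is at most $T$. Using conditional laws under $\mathbb P$, define
$$\Delta_r(s,t)=\mathrm{KL}\left(\mathrm{law}(Y_{r+1}\mid s,t,Y_{\le r})\,\|\,\mathrm{law}(Y_{r+1}\mid s,Y_{\le r})\right),\qquad\bar\Delta_r=\mathbb E[\Delta_r\mid s,Y_{\le r}].$$
The sums over $r$ below range over $0\le r<n$.

By the chain rule and Bayes' rule, $\mathbb E[\sum_r\Delta_r\mid s,t]\le\log(1/\mathbb P(t|s))$. The two laws agree given $(s,t)$, so
$$\mathbb E'\sum_r\Delta_r\le\log\mathbb E'[1/\mathbb P(t|s)]\le\log T^2\le2\ell.$$

Next, $\mathbb E[\sum_{r'\ge r}\bar\Delta_{r'}\mid s,Y_{\le r}]\le\ell$, since this is a mutual information with $t$. Expanding a power and conditioning repeatedly gives $\mathbb E(\sum_r\bar\Delta_r)^v\le v!\,\ell^v$ for all integers $v\ge1$ (Khasminskii's argument). Thus $\mathbb E\exp(\sum_r\bar\Delta_r/(2\ell))\le2$, and Jensen's inequality gives
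$$\mathbb E'\sum_r\bar\Delta_r\le2\ell\log(2T)\le4\ell^2.$$

By Pinsker's inequality, the squared distance in (7), for $Q^r$ and $Y_{r+1}$, is at most $\Delta_r(s,t)+\Delta_r(s,t')$. The $\kappa_j$-average of this bound is $\mathbb E'[\Delta_r+\bar\Delta_r\mid Y_{\le r}]$. The law of $Y_{\le r}$ under $\mathbb P'$ has density at least $k/(k+1)\ge1/2$ relative to $\mathbb P$. Summing over $j$ gives $\sum_r\mathbb Ee_r^2\le12M\ell^2$.

Some $r$ therefore has $\Pr(e_r>\eta)\le1/4$. Also $\mathbb E\,\mathrm{KL}(Q^r\|Q^0)\le4nM\ell$, by the size of the tags. Markov's inequality gives an outcome with $e_r\le\eta$ and $\mathrm{KL}(Q^r\|Q^0)\le8nM\ell$. Adding $\log(1/P(\Gamma))$ completes the proof. ∎

Fix this $Q$, and define the disagreement in block $j$ by
$$\mathcal D_j=\sum_{s,t,t'}\mu_j(s,t,t')H(p_{s,t},p_{s,t'}).$$

**Lemma C.4.** *For every $j\le M$, $\mathcal D_j\ge k/2-2A/\lambda$.*

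*Proof.* For $j\le M+1$, let $\hat\pi_{s,j}$ be the action frequencies of $Q$ at $s$ during $I_j$. Let $\bar\pi_{s,j}=\sum_{t\in I_j}x(s,t)p_{s,t}/X_j(s)$.

On $\Gamma$, the counter and the block index are fixed functions of time. Together they divide time into at most $m+M$ intervals. Relabel $Q$ by using the interval index as a new counter. Consider the policy that draws the environment's action from $\hat\pi$ and independently advances the new counter with probability $1/N$, except in the last interval. Against this policy, the relabeled law has cost at most
$$\mathcal C_\lambda(Q,\pi)-\lambda\sum_{s,j}X_j(s)\mathrm{KL}(\hat\pi_{s,j}\|\pi_s)+(m+M)\ell+1.$$
By (4) and the choice of $m$, this cost is at least $F_{m+M}(\lambda)\ge F-\Lambda M$. Together with (5) and Lemma C.3, this gives
$$\sum_{s,j}X_j(s)\mathrm{KL}(\hat\pi_{s,j}\|\pi_s)\le A/\lambda.$$
Joint convexity and the chain rule also give $\sum_{s,j}X_j(s)\mathrm{KL}(\hat\pi_{s,j}\|\bar\pi_{s,j})\le\mathrm{KL}(Q\|P)\le A$. Hence $\sum_{s,j}X_j(s)H(\bar\pi_{s,j},\pi_s)\le2A/\lambda$. By convexity of $H$,
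$$\mathcal D_j\ge\sum_{s,\,t\in I_j}x(s,t)H(p_{s,t},\bar\pi_{s,j})\ge\frac{k_j}2-\sum_sX_j(s)H(\bar\pi_{s,j},\pi_s)\ge\frac k2-\frac{2A}\lambda.\qquad∎$$

### C.4 CANCELLING RANDOM JUMPS

The next lemma concerns only integer vectors. Given $d=(d_1,\dots,d_M)\in(\mathbb Z^2)^M$ and an index $j$, write $e=(d_i)_{i\ne j}$. Include each $i\ne j$ in a set $S$ independently with probability $q=c/\sqrt M$. Let $\alpha_e$ and $\beta_e$ be the laws of $\sum_{i\in S,i<j}d_i$ and $\sum_{i\in S,i>j}d_i$.

Now, given $d$, condition $S$ on these two sums being equal. Their common value $b$ has law $\rho_e\propto\alpha_e\beta_e$. For $0\le i\le M$, obtain $d^{[i]}$ from $d$ by negating the coordinates in $S\cap(j,i]$ if $i\ge j$, and those in $S\cap(i,j)$ if $i<j$. Then $d^{[j-1]}=d^{[j]}=d$. Passing from $d^{[i-1]}$ to $d^{[i]}$ negates coordinate $i$ if $i\in S$, and otherwise changes nothing. Moreover,
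$$\sum_{i\in S}d^{[i-1]}_i=0,\qquad-\sum_{i\in S,\,i<j}d_i^{[i-1]}=b.\tag{8}$$

**Lemma C.5.** *Let $M\le N$. Let $d$ be random, with entries bounded in absolute value by $2N^2$ and with law invariant under negating any $d_i$. There is an index $j$ such that:*

*(a) $\mathbb E\,\mathrm{TV}(\rho_e,\rho_e(\cdot-d_j))=O(c)$;*

*(b) if functions $\delta_i$ take values in $[0,1]$ and satisfy $\mathbb E\delta_i(d)\le9M\eta$, then $\mathbb E\min(1,\sum_i\delta_i(d^{[i]}))=O(c)$.*

*Proof.* Write $d_i=\xi_iD_i$, with uniform signs $\xi$ independent of $D$, and fix $D$. Let $\Pi_j$ be the law obtained by conditioning $(\xi,S)$ *jointly* on equality of the two sums.

For unconditioned $S$, let $Z(\xi)=\Pr_S(\sum_{i\in S}\xi_iD_i=0)$. With $\theta$ uniform on $[0,2\pi)^2$, Fourier inversion gives
$$Z(\xi)=\mathbb E_\theta\prod_{i\ne j}\left(a_i(\theta)+\sqrt{-1}\,q\xi_i\sin(\theta\cdot D_i)\right),\qquad a_i(\theta)=1-q+q\cos(\theta\cdot D_i)\in[\tfrac12,1].$$
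Thus $\mathbb EZ=\mathbb E_\theta\prod_{i\ne j}a_i(\theta)$, and
$$\mathbb EZ^2=\mathbb E_{\theta,\theta'}\prod_{i\ne j}\left(a_i(\theta)a_i(\theta')-q^2\sin(\theta\cdot D_i)\sin(\theta'\cdot D_i)\right)\le(1+4q^2)^M(\mathbb EZ)^2.$$
Under $\Pi_j$, the signs of $d^{[i]}$ have density $Z/\mathbb EZ$ relative to uniform, evaluated after negating the first $i$ signs. Each such density has second moment at most $e^{4c^2}\le2$.

Taking $i=j$ shows that $\Pi_j$ is within $O(c)$ in total variation of the experiment in the lemma. We may therefore work under $\Pi_j$. Averaging over $D$, Cauchy–Schwarz gives $\mathbb E\sum_i\delta_i(d^{[i]})\le M\sqrt{18M\eta}=O(c)$. This proves (b) for every $j$.

For (a), sample $S$ from all of $[M]$, and let $\Pi$ condition $(\xi,S)$ on $\sum_{i\in S}d_i=0$. This sum takes at most $N^7$ values and has a nonnegative characteristic function. Zero is therefore a most likely value, and $\Pi$ has relative entropy at most $7\ell$ from the product law. Since $0\le a_i\le1$, we also have $\Pi(j\notin S)\ge1-q\ge1/2$. Negating the signs in $S\cap[1,j)$ maps $\Pi(\cdot\mid j\notin S)$ to $\Pi_j$.

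Under $\Pi$, reveal $\xi$ and $S\cap[1,j)$. Put $b=-\sum_{i\in S,i<j}d_i$ and $r_\beta=\beta_e(b-d_j)/\beta_e(b)$. The conditional probability that $j\in S$ is $q'=qr_\beta/(1-q+qr_\beta)$. If $r_\beta<1$, then $q-q'\ge q(1-r_\beta)/2$, so the Bernoulli divergence satisfies
$$\mathrm{KL}(q'\|q)\ge\frac{(q-q')^2}{2q}\ge\frac q8(1-r_\beta)^2.$$
The chain rule now gives $\sum_j\mathbb E_{\Pi_j}(1-r_\beta)_+^2\le112\ell/q$. Reversing the order of the coordinates gives the same bound for $r_\alpha=\alpha_e(b-d_j)/\alpha_e(b)$.

Average over $D$. For some $j$, the two expectations sum to at most $224\ell/(qM)=O(c^2)$. Part (a) follows, because
$$\mathrm{TV}(\rho_e,\rho_e(\cdot-d_j))=\mathbb E_{b\sim\rho_e}(1-r_\alpha r_\beta)_+\le\mathbb E_{b\sim\rho_e}\left[(1-r_\alpha)_++(1-r_\beta)_+\right].\qquad∎$$

### C.5 PROOF OF PROPOSITION C.1

**Marking trajectories** For $j\le M$, consider the joint law that draws $C=(s,t,t')\sim\kappa_j$ and then a trajectory $\gamma\sim Q_{s,t}$. Its trajectory marginal is $Q_j=(Q^++Q^-)/2$, where $Q^+$ and $Q^-$ come from the terms $\iota(s,t)$ and $\iota(s,t')$ in $\kappa_j$.

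The density of $Q^+$ relative to $Q$ is $\sum_{t\in I_j}\iota(s_t,t)/k_j$, which is within $1/k\le\eta$ of $1$. Applying (7) to the indicator of $\{Q^+>Q^-\}$ gives $\mathrm{TV}(Q^+,Q^-)\le\eta$. Hence
$$\mathrm{TV}(Q_j,Q)\le\eta.\tag{9}$$

Now draw $\gamma\sim Q$. Independently for each $j$, draw a *mark* $C_j=(s,t,t')$ from the conditional law of $C$ given $\gamma$ above. Put $\bar C_j=(s,t',t)$ and $d_j=z(s,t')-z(s,t)$. Let $\nu$ be the law of $d$, and let $d^{(j)}$ denote $d$ with coordinate $j$ negated.

Each $d_i$ has at most $N^4$ values, so $e=(d_i)_{i\ne j}$ is a tag. If $\gamma$ were drawn from $Q_j$, the laws of $(C_j,e)$ and $(\bar C_j,e)$ would be within $\eta$, by (7) and the symmetry of $\kappa_j$. By (9), therefore,
$$\mathrm{TV}\left(\mathrm{law}(C_j,d),\,\mathrm{law}(\bar C_j,d^{(j)})\right)\le3\eta.\tag{10}$$
In particular, $\nu$ is within $3M\eta$ of its average $\nu^\circ$ over all sign changes.

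Let $\delta_j(v)$ be the total variation distance between $\mathrm{law}(C_j\mid d=v)$ and $\mathrm{law}(\bar C_j\mid d=v^{(j)})$, or $1$ if either is undefined. Note that $\delta_j(v)=\delta_j(v^{(j)})$. By (10), $\mathbb E_\nu\delta_j\le6\eta$, so $\mathbb E_{\nu^\circ}\delta_j\le9M\eta$. Apply Lemma C.5 to $\nu^\circ$ and fix the resulting $j$. Since $3M\eta=O(c)$, both conclusions also hold under $\nu$.

**Building a splice** Given $d$, draw $S$ and $b$ as in Appendix C.4, and let $b_1$ be the first coordinate of $b$. Call $(\gamma,b)$ *good* if $I_j+b_1\subseteq[0,T-1]$ and
$$\sum_{t\in I_j}H(p_{s_t,t},p_{s_t,t+b_1})\le K/(2\lambda).$$

Condition on $(d,S)$. We construct marked trajectories $\gamma_0,\dots,\gamma_M$, where $\gamma_i$ has the conditional law given that its jump vector is $d^{[i]}$. Start from $\gamma_{j-1}=\gamma_j=\gamma$ and work outward. For $i\notin S$, set $\gamma_i=\gamma_{i-1}$. For $i\in S$, couple the two so that their $i$th marks are reverses of each other, except with probability $\delta_i(d^{[i]})$. If a required law is undefined, count this as a failure.

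If all couplings succeed, switch from $\gamma_{i-1}$ to $\gamma_i$ at the $i$th mark, for each $i\in S$. Both times of that mark lie in $I_i$, so the segments are correctly ordered. By (8), the splice is balanced, and one segment follows $\gamma$ throughout $I_j$ with shift $b_1$. Lemmas C.2 and C.5(b) show that $(\gamma,b)$ is good with probability $1-O(c)$.

**Bounding the disagreement** Let $\sigma_{s,t}(r)$ be the probability that $(\gamma,b)$ is good and $t+b_1=r$, conditional on $s_t=s$. Let $f(s,t)$ be the conditional probability that it is not good. For $C=(s,t,t')$, put
$$o(C)=\sum_r\min\left(\sigma_{s,t}(r),\sigma_{s,t'}(r)\right),\qquad d_C=z(s,t')-z(s,t).$$
Couple the two conditional experiments, first so that their tags $e$ agree and then so that $b'=b-d_C$. This gives
$$1-o(C)\le\mathrm{TV}\left(Q_{s,t}(e\in\cdot),Q_{s,t'}(e\in\cdot)\right)+\mathbb E_{Q_{s,t}}\mathrm{TV}\left(\rho_e,\rho_e(\cdot-d_C)\right)+f(s,t)+f(s,t').$$
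Average over $\kappa_j$. The first term is at most $\eta$ by (7). By the symmetry of $\kappa_j$, the others are expectations in the marked experiment with $\gamma\sim Q_j$. They are $O(c)$ by (9), Lemma C.5(a) and the previous paragraph. Hence $\mathbb E_{\kappa_j}[1-o]=O(c)$.

Split $\mathcal D_j$ using the weights $o$ and $1-o$. For the first part, use
$$H(p_{s,t},p_{s,t'})\le2H(p_{s,t},p_{s,r})+2H(p_{s,t'},p_{s,r}).$$
Both marginals of $\mu_j$ equal $x$, so this part is at most
$$4\sum_{s,\,t\in I_j}x(s,t)\sum_r\sigma_{s,t}(r)H(p_{s,t},p_{s,r})\le2K/\lambda.$$
For the second part, $H(p_{s,t},p_{s,t'})\le2\iota(s,t)+2\iota(s,t')$ gives the bound $4k_j\mathbb E_{\kappa_j}[1-o]$. This is at most $k/4$ when $c$ is small. Combining with Lemma C.4,
$$k/2-2A/\lambda\le\mathcal D_j\le2K/\lambda+k/4.$$
This contradicts $k=9(A+K)/\lambda$. ∎

### C.6 COMPLETING THE PROOF

Proposition C.1 gives $\mathbb E_P\sum_t\iota(s_t,t)\le M(k+1)+2$. We convert this to relative entropy. Put $\omega(s,t)=P(s_t=s)/\sum_{t'<T}P(s_{t'}=s)$. At every visited state, $\pi_s=\sum_t\omega(s,t)p_{s,t}$. Otherwise, replacing $\pi$ by this average would lower $\mathcal C_\lambda(P,\pi)$ below $F$, contradicting (4). Thus $p_{s,t}\le\pi_s/\omega(s,t)$.

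Where $\omega\ge N^{-3}$, inequality (2) gives $\mathrm{KL}(p_{s,t}\|\pi_s)\le(4+6\ell)\iota(s,t)$. Elsewhere $\mathrm{KL}\le\log(1/\omega)$, and these points contribute at most $3\ell T^2/N^3\le1$ in total. Therefore
$$F_m(2\lambda)\le\mathcal C_{2\lambda}(P,\pi)=F+\lambda\,\mathbb E_P\sum_t\mathrm{KL}(p_{s_t,t}\|\pi_{s_t})\le F+O(\ell^{22}+m\ell^4),$$
where we used $M=O(\ell^2)$, $n=O(\ell^{16})$ and $A+K=O(\ell^{19}+m\ell)$.

Let $E(\lambda)=G(\lambda)-L$. Since $F\ge L$, we have $m\le E(\lambda)/\Lambda$. Hence
$$E(2\lambda)\le\left(1+O(\ell^{-13})\right)E(\lambda)+O(\ell^{22}).$$
At $\lambda=2^{-\lceil\log_2T\rceil}$, inequality (3) gives $E(\lambda)\le\ell+\Lambda$. After $O(\ell)$ doublings, $E(1)=O(\ell^{23})$. So a stationary policy with $m=O(\ell^6)$ counter values succeeds with probability at least $e^{-L-O(\ell^{23})}$.

Use such a policy for each retained goal, with a common bound $m$. The overall success is at least $J^*e^{-O(\ell^{23})}$. There are at most $N^m$ counter sequences, so one of them carries at least an $N^{-m}$ share of this success. Fix that sequence as a function of time, and draw the environment's action from the corresponding marginal of the policy. Every trajectory is at least as likely under this policy as it was jointly with that counter sequence.

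The sequence is nondecreasing, so the result is an $m$-piece policy. Its success is at least $J^*e^{-O(\ell^{23})-m\ell}=J^*e^{-O(\ell^{23})}$. ∎
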